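# Geometrically planted cliques in random geometric graphs: thresholds for detection and recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clique is planted in a random geometric graph by joining all vertices whose hidden positions lie in a random ball. Avrachenkov, Bobu, Litvak and Michielan asked whether such a clique can be found. We answer this question on the torus of fixed dimension $d\ge2$, when the connection radius $r$ is below a constant depending on $d$. Let the ball have diameter $(1+\varepsilon)r\le 1/2$, and let the average degree $\mu$ tend to infinity, however slowly. Then detection is possible if and only if $\varepsilon\gg\mu^{-4/(d+3)}$, and exact recovery is possible if and only if $\varepsilon\gg\mu^{-2/(d+1)}$. Between these thresholds, the optimal number of misclassified vertices has order $\mu^{-1}\varepsilon^{-(d+1)/2}$. The bounds are attained by polynomial-time algorithms that see only the graph and the parameters. The test has no false alarms and, with high probability, succeeds whenever at least one edge has been added. For bounded average degree and growing clique size, we locate the exact recovery threshold to first order.

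## 1 Introduction

An anomaly in a network is easiest to find when it contradicts the mechanism that generated the network. In an Erdős–Rényi graph there is little to contradict. A planted clique has to be large, and the known polynomial-time algorithms need its size to be at least of order $\sqrt n$ [2, 3].

Random geometric graphs behave differently. Avrachenkov, Bobu, Litvak and Michielan [1] planted a clique on a uniformly chosen vertex set. They showed that vertex degrees (the VD-algorithm) recover large cliques, and that common neighbours (the CN-algorithm) can recover even a single planted edge. The second result uses the fact that randomly chosen vertices are far apart. Long artificial edges are also what is exploited in the detection of botnets [4, 5] and of wormholes in wireless networks [6].

At the end of [1], the authors propose a harder model, in which the clique consists of all vertices in a ball. They point out that the CN-algorithm does not apply, and ask for an algorithm that solves this problem completely. The difficulty is that the anomaly now imitates the graph. Every ball of diameter $r$ already spans a clique. If the diameter is $(1+\varepsilon)r$, no added edge is more than $\varepsilon r$ too long.

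One could try to estimate the positions first [7, 8]. In the plane, the error bounds of Dani, Díaz, Hayes and Moore [8] are never smaller than order $r\mu^{-1/2}$, and they need the average degree $\mu$ to be at least logarithmic. Both thresholds of our problem turn out to lie below that resolution.

Our contributions are the following. First, for $\mu\to\infty$, we give a test that attains the smallest possible error probability up to $o(1)$. Second, in the same regime, we determine the optimal order of the recovery error, and with it the threshold for exact recovery. In the plane the results read as follows.

| Excess diameter | Outcome for $d=2$, $\mu\to\infty$ |
|---|---|
| $\varepsilon\ll\mu^{-4/5}$ | with high probability no edge is added |
| $\mu^{-4/5}\ll\varepsilon\ll\mu^{-2/3}$ | detection; recovery with order $\mu^{-1}\varepsilon^{-3/2}$ errors, which is optimal |
| $\varepsilon\gg\mu^{-2/3}$ | exact recovery |

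At the last threshold the planted ball holds only about $\mu^{1/3}$ more vertices than a ball of diameter $r$. This is far below the Poisson fluctuation $\mu^{1/2}$. Third, we treat bounded average degree, where the obstacle is a natural clique elsewhere in the graph.

The proofs rest on rigidity. We start from Tyszka's finite form [10] of the Beckman–Quarles theorem [9]. We then treat pairs at distance close to $r$ as the cables and struts of a tensegrity framework [11], and analyse this random framework by compactness, as is done for nonlocal Korn inequalities [15]. Our sampling lemma adapts the symmetrisation method used for random submatrices in [12]. Forbidden subgraphs and packing bounds were used as certificates in [4, 6].

Section 2 defines the model and the algorithms, and Section 3 states the results. Section 4 contains the geometric lemmas. The algorithms are analysed in Sections 5 and 6. Section 7 proves the negative results and treats bounded degree, and Section 8 lists open questions.

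## 2 Problem statement

Fix $d\ge2$. As in [1], the vertices form a Poisson process of intensity $n$ on the unit torus, and two vertices are adjacent if their distance is at most $r$. We assume throughout that $r\le r_0$, where $r_0>0$ depends only on $d$. This covers every sublinear average degree.

We rescale so that the connection radius is $1$. The vertex set $P$ is then a Poisson process of intensity $\lambda=nr^d$ on a torus of side $1/r$. The average degree is $\mu=\phi_d\lambda$, where $\phi_d$ is the volume of the unit ball. Call this graph $G$.

Let $z$ be an independent uniform point, and let
$$R=\frac{1+\varepsilon}{2}\le\frac1{4r},\qquad \varepsilon>0,\qquad K=P\cap B(z,R).$$
The graph $G^*$ is obtained from $G$ by adding all missing edges inside $K$. These are the *added* edges, and the edges of $G$ are *natural*. The parameters $r$ and $\varepsilon$ may depend on $n$. An algorithm receives the parameters and the graph, with uniformly random vertex labels.

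*Detection* means distinguishing $G^*$ from $G$ with vanishing error probabilities. *Exact recovery* means producing $\hat K$ with $\mathbb P(\hat K=K)\to1$. The results are expressed through
$$a=\mu^2\varepsilon^{(d+3)/2},\qquad b=\mu\varepsilon^{(d+1)/2},\qquad k=\mathbb E|K|=\mu R^d .$$
For $\varepsilon\le1$, the quantity $a$ is the order of the expected number of added edges. The quantity $b$ is the order of the expected number of added edges at a vertex on the boundary of the ball.

**Notation.** We identify vertices with their positions, and write $N[x]$ for the closed neighbourhood of $x$. Constants $c,C>0$ depend only on $d$ and may change from line to line. We write $\asymp$ for equality up to such constants, and w.h.p. for "with probability tending to one". We pass to subsequences freely, and compute expected numbers of vertices by the Mecke formula [14]. A set is *$\eta$-dense* in a ball if every point of the ball is within $\eta$ of it. The algorithms use constants $\delta_0,\eta,\rho_1,\varepsilon_0,m_0,\gamma_0$, which depend only on $d$ and are fixed in the proofs.

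### 2.1 Linear Programming (LP) algorithm

This algorithm looks for an edge that is provably too long. Fix a finite set $Y\subset B(0,\rho_1)\subset\mathbb R^d$ of rational points that is $\eta$-dense in this ball. A *frame* is an injective map $\Phi$ from $Y$ to the vertices such that, for distinct $y,y'\in Y$,

- $\Phi(y)$ and $\Phi(y')$ are adjacent if $|y-y'|\le1-\eta$;
- they are non-adjacent if $|y-y'|\ge1+\eta$.

The *window* $W$ of the frame is the set of vertices $x$ for which some $y\in Y\cap B(0,3)$ satisfies $\Phi(Y\cap B(y,1-\delta_0/3))\subset N[x]$. We take such a $y$ as the initial position $p_x$. A pair $x,x'\in W$ is *exempt* if its initial positions satisfy $|p_x+p_{x'}|\le1/10$.

Given positions $p$, we linearise squared distances by
$$\ell_{xy}(q)=2\langle p_x-p_y,q_x-q_y\rangle-|p_x-p_y|^2=|q_x-q_y|^2-|(q_x-p_x)-(q_y-p_y)|^2 .$$
Let $Q(p,\delta)$ be the polytope of all $q\in(\mathbb R^d)^W$ such that

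- $\|q_x-p_x\|_\infty\le\delta$ for all $x\in W$;
- $\ell_{xy}(q)\le1$ for all non-exempt edges $xy$;
- $\ell_{xy}(q)\ge1-4\delta^2$ for all non-edges $xy$.

> **LP-algorithm.** For each frame, compute $W$ and $p$, set $\delta=\delta_0$, and proceed as follows.
>
> 1. Discard the frame if $Q(p,\delta)$ is empty, or if some $\ell_{xy}$ varies over it by more than $\delta^{3/2}$. Otherwise replace $p$ by a point of $Q(p,\delta)$.
> 2. If $\delta>\lambda^{-4/7}$, halve $\delta$ and return to Step 1.
> 3. If an edge $xy$ in $W$ has $|p_x-p_y|>1+\lambda^{-5/6}$, stop and return the *alarm* $(W,p,xy)$.

There are polynomially many frames, each requiring polynomially many linear programs. Positions are rounded to $O(\log\lambda)$ digits after each round. The rounding errors are negligible in all estimates below, and we ignore them.

### 2.2 Smallest Ball (SB) algorithm

This algorithm recovers $K$ when $\varepsilon<\varepsilon_0$ and $a\to\infty$. It uses a sequence $\omega\to\infty$ and a tolerance $w$ with
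$$\omega\le\min(\log\lambda,a^{1/5}),\qquad w=\frac{\omega^2}{\lambda\min(1,b)}. \tag{1}$$
Since $a=\mu\varepsilon b$ and $\mu\varepsilon\ge\sqrt a$, we have $w=o(\varepsilon)$.

> **SB-algorithm.**
>
> 1. Colour the vertices red and blue by fair coins. Run the LP-algorithm on the red subgraph, with intensity $\lambda/2$, to obtain an alarm $(W,p,x_0y_0)$. Put $\hat z=(p_{x_0}+p_{y_0})/2$.
> 2. Call $y\in W$ an *anchor* if $0.7\le|p_y-\hat z|\le1.3$. Call the blue common neighbours of $x_0$ and $y_0$ *candidates*.
> 3. For each candidate $x$, let $\hat x$ minimise $V_x$ over a grid of mesh $\lambda^{-2}$ in $B(\hat z,1)$. Here $V_x(v)$ is the maximum, over anchors $y$, of $(|v-p_y|-1)_+$ if $xy$ is an edge, and of $(1-|v-p_y|)_+$ otherwise.
> 4. Let $S$ be the set of endpoints of the edges $xx'$ between candidates with $|\hat x-\hat x'|>1+\lambda^{-5/6}$.
> 5. Accept a candidate $x$ if $S\subset N[x]$ and $\{\hat x\}\cup\{\hat y:y\in S\}$ fits in a ball of radius $R+w$.
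> 6. Repeat with the colours exchanged, and return all accepted vertices.

### 2.3 Local Degrees (LD) algorithm

For $\varepsilon\ge\varepsilon_0$, a local version of the VD-algorithm is enough. An *obstruction* is a connected induced subgraph on at most $m_0$ vertices that cannot be realised in $\mathbb R^d$ with adjacency meaning distance at most $1$. There are finitely many such graphs, so an obstruction can be found in polynomial time.

> **LD-algorithm.** Find a vertex $v_0$ of an obstruction. Let $S$ be the set of vertices within graph distance $m_0+1$ of $v_0$ that have degree at least $\mu+\gamma_0k$. Return $\bigcap_{x\in S}N[x]$.

## 3 Analysis of the algorithms

Our test rejects a graph if it contains an obstruction or if the LP-algorithm raises an alarm. It is deterministic, runs in polynomial time, and does not use $\varepsilon$.

**Theorem 1 (detection).** *Let $\mu\to\infty$. For large $n$ the test accepts every realisation of $G$, and*
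$$\mathbb P(G^*\ne G\text{ and the test accepts }G^*)\to0 .$$
*Its two error probabilities therefore sum to $\mathbb P(G^*=G)+o(1)$, and no test has a sum below $\mathbb P(G^*=G)$. Moreover, $\mathbb P(G^*=G)\to0$ if and only if $a\to\infty$.*

**Theorem 2 (recovery, positive result).** *Let $\mu\to\infty$ and $a\to\infty$. For every sequence $\omega_0\to\infty$, a randomised polynomial-time algorithm returns $\hat K$ with*
$$|\hat K\triangle K|\le\omega_0/b\quad\text{w.h.p.}$$

**Theorem 3 (recovery, negative result).** *Let $\mu\to\infty$, and let $\hat K$ be any estimator, even one that is given all positions.*

1. *If $a=O(1)$, then $\liminf\mathbb P(|\hat K\triangle K|\ge c\mu)>0$.*
2. *If $a\to\infty$ and $b=O(1)$, then $\liminf\mathbb P(|\hat K\triangle K|\ge c/b)>0$.*

Note that $b\to\infty$ implies $a\to\infty$. Taking $\omega_0=\sqrt b$, we see that **exact recovery is possible if and only if $b\to\infty$**. Similarly, recovery with $o(k)$ errors is possible if and only if $a\to\infty$. In both cases, knowing the positions would not lower the threshold.

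Exact recovery involves more than finding a maximal clique. Suppose $1\le b\ll\log\mu$. By the estimates of Section 4.1, the expected number of vertices outside $K$ that are adjacent to all of $K$ is at least $c\mu\varepsilon e^{-Cb}$, which tends to infinity. These vertices can be rejected only through their estimated positions, which must be accurate nearly to order $1/\mu$.

**Theorem 4 (bounded average degree).** *Let $\mu=O(1)$ and $k\to\infty$, and fix $\gamma\in(0,1)$.*

1. *If $\mu^2R^{d-1}\to\infty$, or if $dk\log R\ge(1+\gamma)\log n$, then exact recovery is possible in polynomial time.*
2. *If $\mu^2R^{d-1}=O(1)$ and $dk\log R\le(1-\gamma)\log n$, then exact recovery is impossible.*

## 4 Geometric lemmas

### 4.1 Added edges

Let $\varepsilon\le1$, and let $x,y\in B(z,R)$ satisfy $|x-y|>1$. The parallelogram law and the triangle inequality give
$$\Big|\frac{x+y}2-z\Big|\le\sqrt\varepsilon,\qquad |x-z|,\ |y-z|\ge R-\varepsilon. \tag{2}$$
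Thus, given $x$, the point $y$ lies in a set of volume at most $C\varepsilon^{(d+1)/2}$. Each point of the ball has at most $Cb$ added edges in expectation, and the expected total is at most $Ca$.

Put $\bar\varepsilon=\min(\varepsilon,\varepsilon_0)$. For a unit vector $\theta$, define the patch
$$J(\theta,h)=\{z+s\theta':\ R-h\le s\le R,\ |\theta'|=1,\ |\theta'-\theta|\le\sqrt{\bar\varepsilon}/4\}.$$
If $y\in J(-\theta,\bar\varepsilon/8)$, and either $x\in J(\theta,\bar\varepsilon/8)$ or $x=z+s\theta$ with $s\ge R$, then
$$\langle x-y,\theta\rangle\ge2(R-\bar\varepsilon/8)(1-\bar\varepsilon/32)\ge1+\bar\varepsilon/2. \tag{3}$$

**Lemma 1.** *Let $\varepsilon<\varepsilon_0$ and $a\to\infty$, with $w$ as in (1). W.h.p., for every unit vector $\theta_0$ there is a unit vector $\theta$ with $|\theta-\theta_0|\le1/2$ such that both $J(\theta,w)$ and $J(-\theta,\varepsilon/8)$ contain a blue vertex. The same holds for red vertices.*

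*Proof.* It suffices to treat finitely many spherical caps of radius $1/4$. Each contains $m\asymp\varepsilon^{-(d-1)/2}$ directions that are $\sqrt\varepsilon$-separated. The corresponding patches are disjoint, so the directions succeed independently. Each does so with probability at least
$$\pi=(1-e^{-c\lambda w/m})(1-e^{-cb}).$$
If $m$ is bounded, then $b\to\infty$ and $\lambda w\to\infty$, so $\pi\to1$. If $m\to\infty$, then $m\pi\ge c\min(m,mb,\omega^2)\to\infty$, because $mb\asymp\lambda\varepsilon\ge\lambda w$. ∎

The next bound is standard.

**Lemma 2.** *Fix a symmetric measurable relation on the torus. If the expected number of related pairs in $P$ is $m$, then there is no such pair with probability at least $e^{-m}$.*

*Proof.* Let $\pi(s)$ be this probability at intensity $s\lambda$, and let $A_x$ be the set of points related to $x$. Then $-\pi'(s)$ is $\lambda$ times the integral over $x$ of the probability that there is no related pair but $A_x$ is occupied. By the Mecke formula, that probability is at most $s\lambda|A_x|\pi(s)$. Hence $\pi'(s)\ge-2sm\,\pi(s)$, and we integrate over $[0,1]$. ∎

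### 4.2 Coarse rigidity

We use the following case of [10, Theorem 1]. For $d\ge2$ and $|x-y|=2$, there is a finite set in $\mathbb R^d$ containing $x,y$ such that every map from it to $\mathbb R^d$ preserving unit distances also preserves $|x-y|$.

**Lemma 3.** *There is $\rho=\rho(d)$ such that every map $B(0,\rho)\to\mathbb R^d$ preserving unit distances is an isometry on $B(0,2)$.*

*Proof.* Let $D$ be the diameter of Tyszka's set, and put $\rho=D+5$. The map preserves the distances $1$ and $2$ on $B(0,5)$.

Suppose it preserves $s$ and $2s$ on $B(0,\rho')$. Then it preserves midpoints of segments of length $2s$. Any two points at distance $s/2$ in $B(0,\rho'-s)$ are the midpoints of the long sides of a triangle with sides $2s,2s,s$ in $B(0,\rho')$. So $s/2$ is preserved on $B(0,\rho'-s)$.

By induction, all distances $2^{-i}$ are preserved on $B(0,3)$. So are equally spaced collinear sequences with these spacings, and hence all dyadic distances. Any two points of $B(0,2)$ can be joined by two dyadic steps, the second arbitrarily short. The claim follows from the triangle inequality. ∎

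Fix $R_0\ge1$ such that every sphere of radius at least $R_0$ contains $5^d+1$ points at mutual distances greater than $4$. Put $\rho_1=R_0+2\rho+10$.

**Lemma 4.** *For every $\delta>0$, the following holds for all sufficiently small $\eta>0$. Let $H$ be a closed ball with centre $0$ and radius $R'\in[0,R_0]$. Let $X\subset B(0,\rho_1)$ be finite and $\eta$-dense in that ball. Suppose $f:X\to\mathbb R^d$ satisfies*

- *$|f(x)-f(y)|\le1+\eta$ whenever $|x-y|\le1-\eta$;*
- *$|f(x)-f(y)|\ge1$ whenever $|x-y|\ge1+\eta$ and $\{x,y\}\not\subset H$.*

*Then some isometry $I$ satisfies $|f(x)-I(x)|\le\delta$ for all $x\in X$ with $|x|\ge R'-1/2$.*

*Proof.* Take counterexamples with $\eta\to0$ and convergent radii, and let $H$ now denote the limiting ball. By the first condition, the images have bounded diameter. After translating and passing to a subsequence, the graphs of the maps converge in the Hausdorff metric to a compact set with non-empty fibres $F(x)$. For $u\in F(x)$ and $v\in F(y)$,
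$$|x-y|<1\ \Rightarrow\ |u-v|\le1,\qquad |x-y|>1,\ \{x,y\}\not\subset H\ \Rightarrow\ |u-v|\ge1. \tag{4}$$
Let $A$ be the interior of $B(0,\rho_1)$ with $H$ removed. Fix a closed ball $V\subset A$ of radius $\rho$.

Let $f(x)$ be the lexicographically smallest point of $F(x)$; this map is Borel. Fix a unit vector $\theta$, and apply (4) to $x$ and $x+(1\pm s)\theta$ with $s\downarrow0$. Translations are continuous in $L^1$, so $|f(x+\theta)-f(x)|=1$ for almost every $x$ with $x,x+\theta\in A$.

Hence, for finite $Z\subset V$ and almost every small vector $v$, the map $x\mapsto f(x+v)$ preserves unit distances on $Z$. Letting $v\to0$ along a subsequence gives a selection of $F$ on $Z$ that preserves unit distances. By Tychonoff's theorem there is such a selection on all of $V$. By Lemma 3 it is an isometry on a smaller ball, and we may assume that it is the identity there.

Let $A^*\neq\emptyset$ be the largest open subset of $A$ on which $y\in F(y)$. Suppose the unit sphere about $x$ meets $A^*$. By (4), every $u\in F(x)$ is at distance exactly $1$ from an open piece of this sphere, so $F(x)=\{x\}$. It follows that $A^*$ is closed under unit steps within $A$.

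From any point of $A$, four steps $\theta_1-\theta_2+\theta_3-\theta_4$, with all $\theta_i$ near a suitable direction, reach a whole neighbourhood of that point. This is because the sums $\theta_1+\theta_3$ fill a set with interior. Since $A$ is connected, $A^*=A$.

Finally, the unit sphere about any $x\in B(0,\rho_1)$ with $|x|\ge R'-1/2$ meets $A$. So $F(x)=\{x\}$ for all these $x$, which contradicts the choice of the counterexamples. ∎

### 4.3 Fine rigidity

An *infinitesimal motion* is a map $\xi(x)=Ax+v$ with $A$ skew-symmetric.

**Lemma 5.** *Let $U\subset\mathbb R^d$ be an open ball. Let $\mathcal O\subset U\times S^{d-1}$ be open, project onto $U$, and satisfy $x+\theta\in U$ for $(x,\theta)\in\mathcal O$. If $v\in L^1(U;\mathbb R^d)$ and $\langle v(x+\theta)-v(x),\theta\rangle=0$ almost everywhere on $\mathcal O$, then $v$ is an infinitesimal motion.*

*Proof.* It is enough to show that the symmetric gradient $E$ of $v$ vanishes in the sense of distributions. Near a given point of $\mathcal O$ the identity survives mollification, so assume that $v$ is smooth. It suffices to prove $E_x(\theta,\theta)=0$ on an open set of pairs $(x,\theta)$. Restricting to a plane that contains $x$ and $x+\theta$, and projecting $v$ onto it, we may take $d=2$.

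Write $\theta=\theta(\varphi)$, $e=d\theta/d\varphi$ and $y=x+\theta$. Translating both points along $\theta$ gives $E_x(\theta,\theta)=E_y(\theta,\theta)$. Rotating $y$ about $x$ gives
$$\langle Dv(y)e,\theta\rangle+\langle v(y)-v(x),e\rangle=0 .$$
Rotating $x$ about $y$ in this identity gives $E_y(\theta,\theta)=E_y(e,e)+E_x(e,e)$. With $T=\operatorname{tr}E$, we obtain
$$T(x)+T(y)=3E_x(\theta,\theta)=3E_y(\theta,\theta). \tag{5}$$

For fixed $y$, the function $T(y-\theta(\varphi))$ is therefore a combination of $1,\cos2\varphi,\sin2\varphi$. It is annihilated by $\partial_\varphi^3+4\partial_\varphi$. In terms of directional derivatives at $x$, this says
$$T_{eee}+3T_{e\theta}+3T_e=0.$$
For fixed $x$, the left side is a trigonometric polynomial in $\varphi$, so it vanishes for all $\varphi$.

Its even part under $\theta\mapsto-\theta$ shows that the Hessian of $T$ is scalar near $x$. Thus $T_{12}=0$ and $T_{11}=T_{22}$, and all third derivatives vanish. The odd part then gives $\nabla T=0$. By symmetry, $T$ is also constant near $y$.

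Now (5) shows that $E_x$ and $E_y$ are scalar, with $T(x)/2=T(y)/2=(T(x)+T(y))/3$. Hence $T=0$ and $E_x=0$. ∎

Next we compare sums over thin shells with integrals. Let $\Omega=B(z,10)$ and $m_P=\lambda^{-1}\sum_{x\in P\cap\Omega}\delta_x$. For an even kernel $\kappa$ with $\kappa(0)=0$, and $s>0$, put
$$\|\kappa\|_{s;\nu,\nu'}=\sup\iint\kappa(x-y)g(x)g'(y)\,d\nu(x)\,d\nu'(y).$$
The supremum is over $g,g':\Omega\to[-1,1]$ with $\int|g|\,d\nu\le s$ and $\int|g'|\,d\nu'\le s$. We write $\|\kappa\|_s$ when both measures are Lebesgue measure, and $\|\kappa\|_{s,P}$ when both are $m_P$.

**Lemma 6.** *If $|\kappa|\le A/t$, $\int|\kappa|\le A$ and $\lambda t\ge1$, then*
$$\mathbb E\big(\|\kappa\|_{s,P}-4\|\kappa\|_{2s}\big)_+\le CA\,s^{0.99}(\lambda t)^{-1/2}.$$

*Proof.* Split the points by fair coins, so that $m_P=m'+m''$. The two parts are independent, and their mean $m$ is half of Lebesgue measure on $\Omega$.

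Let $\nu$ be $m$ or $m'$, and condition on it. Put $N=\|\kappa\|_{s;\nu,m}$. Consider the functions $F=\kappa*(g\nu)$ for admissible $g$. The set $\{|F|>N/s\}$ has $m$-measure at most $s$, since otherwise the definition of $N$ would be violated. Hence $\int(|F|-N/s)_+\,dm\le N$. For $g'$ admissible for $m''$, we get
$$\int Fg'\,dm''\le N+\int(|F|-N/s)_+\,dm''\le2N+Z,$$
where $Z=\sup_F\big|\int(|F|-N/s)_+\,d(m''-m)\big|$.

Replace $m$ by an independent copy of $m''$. The difference of the two copies is $\lambda^{-1}$ times a Poisson process of intensity $\lambda$ with independent signs $\chi_y$. The contraction principle [13, Theorem 4.12] removes the $1$-Lipschitz function $(|\cdot|-N/s)_+$ at the cost of a factor $2$. With $\zeta(x)=\lambda^{-1}\sum_y\chi_y\kappa(x-y)$, Hölder's inequality gives
$$\mathbb EZ\le2\,\mathbb E\sup_g\Big|\int g\zeta\,d\nu\Big|\le2s^{0.99}\,\mathbb E\|\zeta\|_{L^{100}(\nu)} .$$
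The odd cumulants of $\zeta(x)$ vanish. For even $i$, the $i$-th cumulant is at most $A^i(\lambda t)^{1-i}\le(A(\lambda t)^{-1/2})^i$. Therefore $\mathbb EZ\le CAs^{0.99}(\lambda t)^{-1/2}$.

Applying this once in each variable gives $\|\kappa\|_{s;m',m''}\le4\|\kappa\|_{s;m,m}+Z'=\|\kappa\|_{2s}+Z'$, where $Z'\ge0$ and $\mathbb EZ'$ obeys the same bound. Averaging over the coins gives $\|\kappa\|_{s,P}\le4\,\mathbb E[\|\kappa\|_{s;m',m''}\mid P]$, and the lemma follows. ∎

For $t\le1/10$ we use the kernels
$$\kappa_t^-=t^{-1}\mathbf 1\{1-t\le|x|\le1\},\qquad\kappa_t^+=t^{-1}\mathbf 1\{1<|x|\le1+t\}.$$
Let $\sigma$ be surface measure on $S^{d-1}$. Since $d\ge2$, the Fourier transforms of $\sigma$ and $\kappa_t^\pm$ are bounded by $C(1+|\cdot|)^{-1/2}$. Splitting Plancherel's formula at frequency $s^{-1/(2d)}$ gives $\|\kappa_t^\pm\|_{2s}\le Cs^{1+1/(4d)}$ for $s\le1$. Also, $\hat\kappa_t^\pm\to\hat\sigma$ uniformly as $t\to0$. Fix smooth even mollifications $\sigma_i$ of $\sigma$, vanishing near $0$, with $\sup|\hat\sigma_i-\hat\sigma|\le1/i$.

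We also fix $\beta>0$ and a finite family $\mathcal C$ of spherical caps with the following property.

> **(Cap)** For every unit vector $\theta_0$, every $v\in\mathbb R^d\setminus\{0\}$ and every $\alpha\in\mathbb R$, there is $\Gamma\in\mathcal C$ within distance $1/10$ of $\theta_0$ on which $\alpha+\langle v,\theta\rangle$ has constant sign and modulus at least $\beta|v|$.

Such a family exists because this function is $|v|$-Lipschitz and oscillates by at least $c|v|$ within distance $1/20$ of $\theta_0$.

The *inner* and *outer sectors* of width $t$ at $x$ are the sets $\{x+s\theta:\theta\in\Gamma\}$, for $\Gamma\in\mathcal C$, with $s\in[1-t,1]$ and $s\in(1,1+t]$ respectively. Each has volume at least $ct$.

Let $\omega\to\infty$ with $\omega=O(\log\lambda)$. Put $t_s=\omega s^{-1/10}/\lambda$ and $\gamma_1=1/(50d)$. Let $\mathcal G_j$ be the event that the following four statements hold.

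- **(G1)** $\lambda\ge j$, and $m_P$ is within $1/j$ of Lebesgue measure on $\Omega$ in the bounded-Lipschitz metric.
- **(G2)** $\|\kappa^\pm_{\omega/\lambda}-\sigma_i\|_{2|\Omega|,P}\le C/i$ for all $i\le j$.
- **(G3)** For every $s\in[1/\lambda,1]$ that is a power of two, $\|\kappa^\pm_{t_s}\|_{s,P}\le Cs^{1+\gamma_1}$. Moreover, at most $s^2\lambda$ vertices in $B(z,8.5)$ have a sector of width $t_s$ with fewer than $c\lambda t_s$ vertices.
- **(G4)** For all $t\in[\lambda^{-0.9},1/10]$, every sector of width $t$ at every vertex in $B(z,8.5)$ contains at least $c\lambda t$ vertices.

For fixed $j$ and $\lambda\to\infty$, the event $\mathcal G_j$ holds w.h.p. Indeed, (G1) is the law of large numbers, and (G2) follows from Lemma 6 and Plancherel's formula. By Lemma 6 and Markov's inequality, the first part of (G3) fails with probability at most $C\omega^{-1/2}\sum_ss^{0.02}$. The second part fails with probability at most $C\sum_ss^{-2}\exp(-c\omega s^{-1/10})$, by the Chernoff bound. Finally, (G4) follows from the Chernoff bound and a union bound over dyadic $t$.

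Call $(W,o)$ *admissible* if $|o-z|\le5$ and $P\cap B(o,2.99)\subset W\subset P\cap B(o,3.01)$. A pair of vertices is *trusted* if its midpoint is at distance greater than $1/10$ from both $o$ and $z$. Write $\theta_{xy}=(y-x)/|y-x|$ and $\Delta_{xy}=\big||x-y|-1\big|$.

**Proposition 7.** *There are $j$ and $C$, depending only on $d$, such that the following holds on $\mathcal G_j$. Let $(W,o)$ be admissible and $\omega/\lambda\le\tau\le1/20$. Suppose $u:W\to\mathbb R^d$ satisfies, for all trusted pairs with $\Delta_{xy}\le1/10$,*
$$\begin{aligned}\langle u_y-u_x,\theta_{xy}\rangle&\le\Delta_{xy}+\tau&&\text{if }|x-y|\le1,\\ \langle u_y-u_x,\theta_{xy}\rangle&\ge-\Delta_{xy}-\tau&&\text{if }|x-y|>1.\end{aligned}\tag{6}$$
*Then there is an infinitesimal motion $\xi$ such that, for all $h>0$,*
$$\#\{x\in W:|u_x-\xi(x)|>h\}\le C\lambda(\tau/h)^{10},\qquad\max_{x\in W}|u_x-\xi(x)|\le C\tau^{0.9}. \tag{7}$$

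*Proof.* Let $U$ be the open ball of radius $2.9$ about $o$. Subtracting an infinitesimal motion does not change (6). We may therefore assume that $M=\lambda^{-1}\sum_{x\in P\cap U}|u_x|$ cannot be decreased in this way, and prove (7) with $\xi=0$.

*Step 1: one vertex.* Fix $x\in B(o,3.01)$. Take three coplanar directions at angles $0$ and $\pm60^\circ$ to $o-x$. The three points $x+\theta/2$ are at least $1/2$ apart. So for one of these directions, say $\theta_0$, the point $x+\theta_0/2$ is at distance at least $1/4$ from both $o$ and $z$. Also $|x+\theta_0-o|<2.7$. Thus every $y$ within $0.2$ of $x+\theta_0$ lies in $U$ and forms a trusted pair with $x$.

For $x\in W$, apply (Cap) to $\langle u_x,\theta\rangle$. Use the inner sector if the sign is negative, and the outer sector otherwise. By (6), for each $t\le1/10$, all vertices $y$ in this sector of width $t$ lie in $U$ and satisfy
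$$|u_x|\le C_1(|u_y|+t+\tau),\qquad C_1=\max(1,1/\beta). \tag{8}$$

*Step 2: a tail bound.* Let $s\in[1/\lambda,1]$ be a power of two. Suppose that $T_0=\{y\in P\cap U:|u_y|>h\}$ has at most $s\lambda$ elements. Let $T_1$ be the set of $x\in W$ with $|u_x|>C_1(h+t_s+\tau)$, without the exceptional vertices in (G3).

By (8), each $x\in T_1$ has a sector of width $t_s$ containing at least $c\lambda t_s$ elements of $T_0$. Testing (G3) against $\min(1,s\lambda/|T_1|)\mathbf 1_{T_1}$ and $\mathbf 1_{T_0}$ gives
$$\min(|T_1|/\lambda,s)\le Cs^{1+\gamma_1}.$$
Fix a power of two $L$ with $L^{1/10}\ge3C_1$. If $s\le s_0$, for a small enough dyadic constant $s_0$, it follows that
$$\#\{x\in W:|u_x|>C_1(h+t_s+\tau)\}\le s\lambda/L .$$

Put $s_i=s_0L^{-i}$ and $h_i=(M/s_0+\tau)s_i^{-1/10}$. The assumption on $T_0$ holds for $(s_0,h_0)$ by Markov's inequality. Since $t_{s_i}\le h_i$ and $\tau\le h_i$, we can iterate. For $i\ge1$, at most $s_i\lambda$ vertices of $W$ have $|u_x|>h_i$, and the iteration stops when this bound falls below one. As $|W|\le C\lambda$, we conclude that
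$$\#\{x\in W:|u_x|>h\}\le C\lambda\big((M+\tau)/h\big)^{10}\quad\text{for all }h>0. \tag{9}$$

*Step 3: $M\le C\tau$ for some $j$ and $C$.* Otherwise, for every large $j$ there is an example satisfying $\mathcal G_j$ with $M>j\tau$. Translate so that $z=0$, and assume that the centres converge to a point $o$. Let $U$ now denote the limiting ball. In the $j$-th example, put $v_x=u_x/M$ and
$$\nu_j=\lambda^{-1}\sum_x\delta_{(x,v_x)},$$
where the sum is over the vertices that define $M$. By (9), $\nu_j(|v|>h)\le Ch^{-10}$. By (G1), a subsequence converges weakly to a measure $dx\,\nu_x(dv)$ on $U\times\mathbb R^d$, with each $\nu_x$ a probability measure.

Let $\psi,\psi'\ge0$ be continuous with compact support in $U\times\mathbb R^d$. Write $\bar\psi(x)=\int\psi(x,v)\,\nu_x(dv)$. For both signs,
$$\lambda^{-2}\sum_{x,y}\kappa^\pm_{\omega/\lambda}(x-y)\psi(x,v_x)\psi'(y,v_y)\longrightarrow\iint\bar\psi(x)\bar\psi'(x+\theta)\,\sigma(d\theta)\,dx. \tag{10}$$
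To see this, replace the kernel by $\sigma_i$ using (G2), let $j\to\infty$, and then let $i\to\infty$.

Suppose that all $(x,v)\in\operatorname{supp}\psi$ and $(y,v')\in\operatorname{supp}\psi'$ form trusted pairs with $\langle v'-v,y-x\rangle>0$. After division by $M$, the right sides of (6) have modulus at most $2/j$ on the shells in (10). So the sum with $\kappa^-$ vanishes for large $j$. If the inner product is negative throughout, the sum with $\kappa^+$ vanishes. In both cases the limit in (10) is zero.

Let $\mathcal O$ be the set of $(x,\theta)$ such that $x$ and $x+\theta$ lie in $U$ and form a trusted pair. It is open, and it projects onto $U$ by Step 1. We have shown that, for almost every $(x,\theta)\in\mathcal O$,
$$\langle v'-v,\theta\rangle=0\quad\text{for }\nu_x\otimes\nu_{x+\theta}\text{-almost all }(v,v').$$
For almost every $x$, the directions for which this holds span $\mathbb R^d$. Hence $\nu_x$ is a point mass at some $\xi(x)$. The tail bound makes $\xi$ integrable, and by Lemma 5 it is an infinitesimal motion.

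Uniform integrability now gives $\int|v-\xi(x)|\,d\nu_j\to0$. By the minimality of $M$, this integral is at least $1$, a contradiction. Together with (9), this proves the first bound in (7).

*Step 4: the maximum.* Put $t=\tau^{0.9}$. For a large constant $C'$, the tail bound leaves fewer than $c\lambda t$ vertices with $|u_y|>C't$. By (G4), the sector in (8) contains a vertex outside this set. Thus $|u_x|\le Ct$ for all $x\in W$. ∎

## 5 Proofs for the LP- and LD-algorithms

We fix the constants in the following order.

1. Take $\delta_0\le1/100$ small enough for the proof of Lemma 9.
2. Put $\delta_1=\delta_0/6$, and take $\eta\le\delta_1$ from Lemma 4 with $\delta=\delta_1$.
3. Put $\varepsilon_0=\min(\eta/3,10^{-4})$.
4. Take $m_0$ and $\gamma_0$ from the proof of Lemma 10.
5. Take $r_0$ so small that all bounded configurations considered here lie in Euclidean parts of the torus.

For $p:W\to\mathbb R^d$, let $\operatorname{err}(p)=\min_I\max_{x\in W}|p_x-I(x)|$, where $I$ ranges over isometries.

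**Lemma 8.** *Let $\varepsilon<\varepsilon_0$. For every frame in $G$ or $G^*$ there is an isometry $I$ such that, with $o=I^{-1}(0)$,*
$$P\cap B(o,3-\delta_0)\subset W\subset B(o,3+\delta_0),\qquad|p_x-I(x)|\le\delta_0\ \text{ on }W.$$
*If $\lambda\to\infty$, then w.h.p. $G^*$ has a frame for which this holds with $o=z$.*

*Proof.* Edges have length at most $1+\eta$, and non-edges have length greater than $1$. Lemma 4 with $R'=0$ gives coordinates in which $|\Phi(y)-y|\le\delta_1$ for all $y\in Y$.

If $|x|\le3-\delta_1$, then the point of $Y$ nearest to $x$ witnesses $x\in W$, by the triangle inequality. Conversely, let $y$ witness $x\in W$, with $x\ne y$. Choose $y'\in Y$ within $\eta$ of $y+(1-3\delta_1)\theta_{xy}$. Then $|y'-y|\le1-2\delta_1$, so
$$1+\delta_1\ge|x-\Phi(y')|\ge|x-y|+1-5\delta_1 .$$
Thus $|x-y|\le\delta_0$.

W.h.p. there are distinct vertices $\Phi(y)$ within $\eta/4$ of $z+y$, for all $y\in Y$. They form a frame because $\varepsilon<\eta/2$, and the argument above applies with $o=z$. ∎

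**Lemma 9.** *Let $\varepsilon<\varepsilon_0$ and $\lambda\to\infty$, and let $\omega\to\infty$ with $\omega=O(\log\lambda)$.*

1. *A frame whose window contains no added edge never raises an alarm.*
2. *W.h.p. every alarm $(W,p,x_0y_0)$ has the following properties. The edge $x_0y_0$ is added, and $W\supset P\cap B(z,2)$. For some isometry $I$, the errors $e_x=|p_x-I(x)|$ satisfy*
$$\max_xe_x\le\lambda^{-6/7},\qquad\#\{x:e_x>h\}\le C\lambda\Big(\frac{\omega}{\lambda h}\Big)^{10}\quad(h>0). \tag{11}$$
3. *W.h.p., if some added edge is longer than $1+2\lambda^{-5/6}$, then an alarm is raised.*

*Proof.* Suppose $\operatorname{err}(p)\le\delta$, as holds initially by Lemma 8. Every $q\in Q(p,\delta)$ satisfies
$$\operatorname{err}(q)\le C\delta,\qquad0\le|q_x-q_y|^2-\ell_{xy}(q)\le4d\delta^2. \tag{12}$$
If all added edges in $W$ are exempt, then $Q(p,\delta)$ contains an isometric copy of the true positions.

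(1) If the frame survives Step 1, comparison with this copy gives
$$\big||q_x-q_y|^2-|x-y|^2\big|\le\delta^{3/2}+4d\delta^2\quad\text{for all }x,y\in W.$$
The window is bounded. It contains $d+1$ frame vertices close to the vertices of a fixed non-degenerate simplex. Trilateration from them gives $\operatorname{err}(q)\le C\delta^{3/2}\le\delta/2$, so the hypothesis passes to the next round. In the last round, every edge has $|q_x-q_y|^2\le1+2\lambda^{-6/7}$, and there is no alarm.

(2) Work on the event $\mathcal G_j$ of Proposition 7. By (1), the window of an alarm contains an added edge, so $(W,o)$ is admissible. Consider any round for any admissible window, with $\operatorname{err}(p)\le\delta$. Choose coordinates in which $|p_x-x|\le\delta$.

A trusted pair is not exempt, by Lemma 8, and is not an added edge, by (2). For $q\in Q(p,\delta)$ put $u_x=q_x-x$, so that $|u_x|\le C\delta$. When $\Delta_{xy}\le1/10$,
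$$|q_y-q_x|=|y-x|+\langle u_y-u_x,\theta_{xy}\rangle+O(\delta^2).$$
The constraints defining $Q$, together with (12), therefore imply (6) with $\tau=\omega/\lambda+C\delta^2$.

Proposition 7 provides an infinitesimal motion $\xi$. It is $O(\delta)$ on $W$, so its skew part is $O(\delta)$. Exponentiating that part shows that $x+\xi(x)$ is within $O(\delta^2)$ of an isometry on $W$. Hence (7) holds for the distances from $q$ to this isometry. In particular, since $\lambda^{-4/7}/2\le\delta\le\delta_0$,
$$\operatorname{err}(q)\le C\tau^{0.9}\le C\delta^{1.55}\quad\text{for all }q\in Q(p,\delta). \tag{13}$$
For small $\delta_0$, this propagates the hypothesis $\operatorname{err}(p)\le\delta$. With (12), it also shows that each $\ell_{xy}$ varies by less than $\delta^{3/2}$. So an admissible window is discarded only if its polytope is empty.

In the last round $\delta^2\le\lambda^{-8/7}$, so $\tau\le2\omega/\lambda$, and (11) follows. By (11), the alarm edge is longer than $1$, so it is added. By (12), it is exempt. Its midpoint is then within $1/10$ of $o$ and within $1/100$ of $z$, which gives $W\supset P\cap B(z,2)$.

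(3) For the frame with $o=z$, all added edges are exempt, by (2). Its polytopes are therefore never empty. By the proof of part (2), it reaches Step 3 with positions satisfying (11), and the long edge raises an alarm. ∎

**Lemma 10.** *Let $\varepsilon\ge\varepsilon_0$ and $\lambda\to\infty$. W.h.p., $G^*$ contains an obstruction and the LD-algorithm returns $K$. The graph $G$ never contains an obstruction.*

*Proof.* A connected subgraph of $G$ on at most $m_0$ vertices lies in a Euclidean part of the torus. This proves the last claim.

Suppose $R\le R_0$. Take $\eta'\le\varepsilon_0/8$ from Lemma 4 with $\delta=\varepsilon_0/8$. W.h.p. there is a set of boundedly many vertices that is $\eta'$-dense in $B(z,\rho_1)$. It contains two vertices of $K$ that are within $2\eta'$ of the boundary of the ball and at least $2R-4\eta'$ apart. Any realisation of the induced subgraph satisfies the hypotheses of Lemma 4 with $H=B(z,R)$. It must then place these two adjacent vertices at distance at least $1+\varepsilon-4\eta'-2\delta>1$. So the subgraph is an obstruction.

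Suppose $R>R_0$. Choose $5^d+1$ boundary points at mutual distances greater than $4$. W.h.p., within distance $1/2$ of each there is a vertex in $K$ and a vertex outside $K$. The outer vertices are pairwise non-adjacent, and all are within graph distance $2$ of one inner vertex. A ball of radius $2$ holds at most $5^d$ points at mutual distances greater than $1$. So these vertices induce an obstruction. Let $m_0$ bound the number of vertices used in the two cases.

Every obstruction contains an added edge. The set of vertices within graph distance $m_0+1$ of $v_0$ therefore contains $K$, and it lies in $B(z,R+2m_0+1)$. That ball has at most $Ck$ vertices in expectation.

A vertex outside $K$ has Poisson degree with mean $\mu$. For a vertex of $K$ within $\varepsilon_0/8$ of the boundary, a fixed fraction of the ball is at distance greater than $1$. Call this fraction $2\gamma_0$. The degree of such a vertex is Poisson with mean at least $\mu+2\gamma_0k$.

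Since $k\ge2^{-d}\mu$, the Chernoff bound shows the following with probability $1-Cke^{-ck}$: the set $S$ is contained in $K$, and it contains every vertex of $K$ within $\varepsilon_0/8$ of the boundary. W.h.p. all patches $J(\theta,\varepsilon_0/8)$ are occupied, since each contains one of a bounded number of fixed sets of volume at least $c$. By (3), every vertex outside $K$ then has a non-neighbour in $S$. The output is $K$. ∎

**Proof of Theorem 1.** Lemmas 9(1) and 10 show that $G$ is always accepted. Lemma 10 also settles the case $\varepsilon\ge\varepsilon_0$, so let $\varepsilon<\varepsilon_0$.

If $a\to\infty$, then $\varepsilon\gg\lambda^{-4/5}\gg\lambda^{-5/6}$. By Lemma 1 and (3), w.h.p. some added edge has length at least $1+\varepsilon/2$. Lemma 9(3) then gives an alarm.

Now let $a=O(1)$. For a fixed vector $v$ with $|v|>1$, the set of $x$ with $x,x+v\in B(z,R)$ has volume at most $C\varepsilon^{(d+1)/2}$. The expected number of added edges of length at most $1+2\lambda^{-5/6}$ is thus at most
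$$C\lambda^{7/6}\varepsilon^{(d+1)/2}=O\big(\lambda^{7/6-2(d+1)/(d+3)}\big)=O(\lambda^{-1/30}).$$
So w.h.p. every added edge is long enough for Lemma 9(3). In this case, Lemma 2 also gives $\mathbb P(G^*=G)\ge e^{-Ca}$.

Finally, on the event $G^*=G$, any test errs on one of the two inputs. ∎

## 6 Proofs for the SB-algorithm

**Proof of Theorem 2.** For $\varepsilon\ge\varepsilon_0$ we use Lemma 10. Let $\varepsilon<\varepsilon_0$, and choose $\omega$ as in (1) with $\omega^3\le\omega_0$. By symmetry it suffices to analyse the blue vertices.

The red subgraph follows the same model with intensity $\lambda/2$. By Lemmas 1 and 9, w.h.p. it raises an alarm satisfying (11), up to constants. We choose coordinates in which $I$ is the identity.

By (2), $|\hat z-z|\le0.02$. Hence anchors satisfy $0.67\le|y-z|\le1.33$, and their edges are natural. Every red vertex with $0.8\le|y-z|\le1.2$ is an anchor. Every blue vertex of $K$ is a candidate. A candidate outside $K$ is within $\sqrt3/2$ of $(x_0+y_0)/2$, so all candidates lie in $B(z,0.9)$.

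*Step 1: locating one candidate.* Let $x$ be a candidate and $1/\lambda\le h\le1/10$. Suppose that

- (A) every sector of width $h$ at $x$ contains a red vertex;
- (B) no anchor $y$ has $e_y>\max(h,\Delta_{xy})$.

We claim that $|\hat x-x|\le C_2h$, for a constant $C_2\ge1$.

An anchor that contributes a positive term to $V_x(x)$ has $e_y>\Delta_{xy}$, and the term is at most $e_y$. By (B), $V_x(x)\le h$. Therefore $V_x(\hat x)\le2h$.

Choose a unit vector $\theta_0$ with $|x+\theta_0-z|=1$. Apply (Cap) to
$$|x+\theta-\hat x|^2-1=|x-\hat x|^2+2\langle x-\hat x,\theta\rangle .$$
Since $|x-\hat x|\le2$, we obtain a cap on which $|x+\theta-\hat x|-1$ has constant sign and modulus at least $\beta|x-\hat x|/2$. By (A), choose a red vertex $y$ in the inner sector if the sign is positive, and in the outer sector otherwise. It is an anchor, and $e_y\le h$ by (B). It follows that $V_x(\hat x)\ge\beta|x-\hat x|/2-2h$, which proves the claim.

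*Step 2: locating all candidates.* For $h=C\lambda^{-6/7}$, condition (B) follows from (11). Condition (A) holds w.h.p. for all blue vertices in $B(z,1)$. Thus, uniformly over candidates,
$$|\hat x-x|=o(\lambda^{-5/6}). \tag{14}$$
Near the boundary of the ball we need more. Put $D(x)=\big||x-z|-R\big|$. We show that w.h.p. every candidate satisfies
$$|\hat x-x|\le\tfrac12\max(w,D(x)). \tag{15}$$
By (14), only points with $\max(w,D(x))\le\lambda^{-5/6}$ need attention. For these we use Step 1 with $h=\max(w,D(x))/(2C_2)$. Since $\lambda w\ge\omega^2$, the expected number of such blue points violating (A) is at most
$$C\lambda\int_0^\infty e^{-c\lambda\max(w,D)}\,dD=o(1).$$

For (B), condition on $z$, the red vertices and the alarm. The blue vertices still form a Poisson process. If an anchor $y$ violates (B) at $x$, then
$$e_y>w/(2C_2),\qquad D(x)\le2C_2e_y,\qquad\Delta_{xy}\le e_y .$$
The unit sphere about $y$ meets the boundary of $B(z,R)$ at an angle bounded away from zero, because $0.67\le|y-z|\le1.33$ and $R\le0.501$. So these points $x$ lie in a set of volume at most $Ce_y^2$. By (11), the expected number of blue points violating (B) is at most
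$$C\lambda\sum_{y:\,e_y>w/(2C_2)}e_y^2\le C\lambda^2(\omega/\lambda)^{10}w^{-8}\le C\omega^{-6}.$$
This proves (15).

*Step 3: no blue vertex of $K$ is missed.* By (14), every edge used to define $S$ is longer than $1$. Hence $S\subset K$. By (15), every blue $x\in K$ has $\hat x\in B(z,R+w)$. All these vertices are therefore accepted.

*Step 4: few other vertices are accepted.* Since $\varepsilon\gg\lambda^{-5/6}$, the set $S$ contains both ends of every blue added edge of length at least $1+\varepsilon/2$.

Suppose that $\{\hat y:y\in S\}\subset B(z',R+w)$. By Lemma 1 and (3), $S$ contains a vertex $y=z+s\theta$ with $s\ge R-w$ and $\langle\theta,z-z'\rangle\ge|z-z'|/2$. By (15),
$$R+w\ge\langle\hat y-z',\theta\rangle\ge R-\tfrac32w+\tfrac12|z-z'| .$$
Thus $|z-z'|\le5w$. An accepted vertex $x\notin K$ consequently has $|\hat x-z|\le R+6w$, and (15) gives $D(x)\le12w$.

Let $\theta$ be the direction of $x-z$. If both patches $J(\pm\theta,\varepsilon/8)$ contain blue vertices, then by (3) these vertices lie in $S$, and one of them is not adjacent to $x$. So for an accepted $x\notin K$, one of the two patches has no blue vertex.

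The expected number of blue points outside the ball with $D(x)\le12w$ and such an empty patch is at most
$$C\lambda w\,e^{-cb}=\frac{C\omega^2e^{-cb}}{\min(1,b)}\le\frac{C\omega^2}{b}.$$
By Markov's inequality, w.h.p. the two colours together produce at most $\omega^3/b\le\omega_0/b$ errors. ∎

## 7 Proofs of the negative results and of the bounded-degree case

**Proof of Theorem 3.** In both cases $\varepsilon\to0$. Let $z'$ be the translate of $z$ by a fixed vector of length $h$. Let $K'$ and $G'$ be the clique and the graph planted at $z'$. The pairs $(P,z)$ and $(P,z')$ have the same law. When $G^*=G'$, the estimator receives the same input for both centres. Hence, for every $m$,
$$2\,\mathbb P(|\hat K\triangle K|\ge m/2)\ge\mathbb P(G^*=G',\ |K\triangle K'|\ge m). \tag{16}$$

If $a=O(1)$, take $h=2$. By Lemma 2, with probability at least $e^{-Ca}$ no edge is added at either centre. W.h.p. $|K\triangle K'|\ge c\mu$. This proves part 1.

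For part 2, take $h\to0$. The symmetric difference $Z$ of the two balls has volume $\asymp h$. A pair on which $G^*$ and $G'$ differ has an endpoint in $Z$. By (2), the expected number of such pairs is at most $C\lambda hb$.

Suppose first that $b\le b_1$, for a small constant $b_1$. Put $h=c_1/(\lambda b)\asymp\varepsilon/a$, with $c_1$ so small that $\mathbb P(G^*\ne G')\le1/4$. The variable $|K\triangle K'|$ is Poisson with mean $\asymp1/b$. For small $b_1$, it exceeds half its mean with probability at least $1/2$. Now apply (16).

If $b>b_1$, put $h=1/\lambda$. With probability at least $c$, the set $Z$ contains exactly one vertex. Given this, with probability at least $e^{-Cb}$ that vertex is within distance $1$ of all of $K\cap K'$. Then $G^*=G'$ and $K\ne K'$. By (16), with probability bounded below the error is at least $1\ge b_1/b$. ∎

**Proof of Theorem 4.** Here $R\to\infty$, and $\log(k/\mu)=d\log R$.

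(1) As in the CN-algorithm of [1], list the sets $N[x]\cap N[y]$, over all edges $xy$, that are cliques. Each is a maximal clique.

Two adjacent vertices at distance greater than $2$ belong to $K$, and the intersection of their closed neighbourhoods is $K$. So w.h.p. $K$ is listed, and every other listed clique has diameter at most $2$. It remains to find a checkable property that separates $K$ from those cliques.

If $\mu^2R^{d-1}\to\infty$, we look for $7^d+2$ pairwise non-adjacent vertices, each having a neighbour in the clique. A clique of diameter at most $2$ cannot have them. At most one of these vertices lies in $K$, and the others lie in a ball of radius $3$, which holds at most $7^d$ of them.

The clique $K$ does have them w.h.p. Its boundary contains $cR^{d-1}$ points at mutual distances greater than $4$. Independently for each point, with probability at least a constant times $\mu^2$, there are vertices on both sides of the boundary within distance $1/2$ of it.

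If $dk\log R\ge(1+\gamma)\log n$, we ask instead for size at least $m=\lceil(1-\gamma/4)k\rceil$. W.h.p. $K$ is this large. The expected number of vertices with at least $m-1$ others within distance $2$ is at most
$$n\,\frac{(2^d\mu)^{m-1}}{(m-1)!}=n\exp\big(-(1+o(1))\,m\,d\log R\big)\to0 .$$

(2) The expected number of edges leaving $K$ is at most $C\mu^2R^{d-1}=O(1)$. By Lemma 2, $K$ is a connected component of $G^*$ with probability bounded below. W.h.p. $m=|K|$ equals $(1+o(1))k$.

The complement of the planted ball contains order $r^{-d}$ disjoint balls of radius $2$, and hence at least a constant times $n$ of them. Condition on $m$. Each of these balls, independently, contains exactly $m$ vertices, all within $1/2$ of its centre, with probability
$$e^{-2^d\mu}\frac{(2^{-d}\mu)^m}{m!}=\exp\big(-(1+o(1))\,dk\log R\big)\ge n^{-1+\gamma/2}.$$
So w.h.p. $G^*$ has another component that is a clique on $m$ vertices.

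When $K$ is itself a component, exchanging the two is an automorphism of $G^*$. The labels are uniformly random, so the conditional law of $K$ given $G^*$ is invariant under automorphisms. On this event, any estimator fails at least as often as it succeeds. Its failure probability is therefore bounded away from zero. ∎

## 8 Conclusions and future research

For $d\ge2$, small $r$ and growing average degree, we have determined when a clique planted on a ball can be detected and how accurately it can be recovered. There is no gap between the statistical and the polynomial-time thresholds. For bounded average degree, we have located the exact recovery threshold up to a factor $1+o(1)$ in the quantity $k\log R$.

The algorithms are not practical. Their constants come from compactness arguments, and the search over frames gives a running time of very large degree. It would be useful to have a fast method with explicit guarantees.

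The assumption $d\ge2$ is essential to the method. On a line, a graph with a planted interval is still locally a unit interval graph, so detection there must rest on statistical evidence. The same difficulty arises in soft random geometric graphs whose connection function lies strictly between $0$ and $1$, since no finite subgraph is then forbidden. We leave both cases open, together with planted regions of unknown shape.
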